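\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{hypothesis}{Standing assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\md}{\mathrm{d}}
\newcommand{\me}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sol}{\mathfrak{S}}
\newcommand{\Con}{\mathfrak{C}}
\newcommand{\Sym}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{\bf On recovering a control system from the solvable set of its Riccati equation}
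\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The solvable set of a linear stochastic control system is the cone of cost weights for which its indefinite Riccati equation has a solution. We ask how much of the system this cone determines. For deterministic, time-dependent coefficients we give a necessary and sufficient condition for one solvable set to contain another. Among time-invariant systems, we show that the finite-dimensional cone of \emph{constant} solvable weights on a single horizon determines the whole solvable set in three cases: all single-input systems; generic systems of any dimensions; and, within the class of systems with one Wiener process, those in which the control enters the diffusion through an invertible matrix. In the last two cases it determines the Riccati equation itself and the horizon.
\bigskip

\noindent{\bf Key words.} indefinite Riccati equation, solvable set, comparison of systems, inverse problem, semialgebraic set
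\bigskip

\noindent{\bf MSC 2020 Subject Classification.} 49N10, 49N45, 93E20
\end{abstract}

\section{Introduction}

We consider the constrained Riccati equation
\begin{equation}\label{ric}
\left\{\begin{aligned}
&\dot P+L(P)+Q=M(P)\bigl(R+N(P)\bigr)^{-1}M(P)^\top,\qquad P(T)=G,\\
&R+N(P)>0\quad\text{on }[0,T],
\end{aligned}\right.
\end{equation}
where, with sums over $i=1,\dots,m$,
\begin{gather*}
L(P)=A^\top P+PA+\sum C_i^\top PC_i,\\
M(P)=PB+\sum C_i^\top PD_i,\qquad N(P)=\sum D_i^\top PD_i.
\end{gather*}
A solution is an absolutely continuous function with values in $\Sym^d$, the space of real symmetric $d\times d$ matrices.

\begin{hypothesis}
All data are deterministic, and
\begin{gather*}
A,C_i\in L^\infty(0,T;\R^{d\times d}),\quad B\in L^\infty(0,T;\R^{d\times k}),\quad D_i\in C([0,T];\R^{d\times k}),\\
R\in C([0,T];\Sym^k),\quad Q\in L^\infty(0,T;\Sym^d),\quad G\in\Sym^d.
\end{gather*}
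\end{hypothesis}

Equation \eqref{ric} belongs to the linear-quadratic (LQ) problem with state equation
\begin{equation}\label{sde}
\Sigma:\qquad \md x=(Ax+Bu)\,\md t+\sum(C_ix+D_iu)\,\md w^i
\end{equation}
and cost $\E\{\int_0^T(u^\top Ru+x^\top Qx)\,\md t+x(T)^\top Gx(T)\}$, where the $w^i$ are independent Wiener processes. Chen, Li and Zhou~\cite{CLZ} found that it can be solvable when $R$ is indefinite. Du~\cite{Du13} introduced the \emph{solvable set} $\Sol(\Sigma)$ of all weights $W=(R,Q,G)$ for which \eqref{ric} has a solution. He proved that it is a convex cone which is stable under increasing the weights, and he constructed explicit indefinite elements of it when $m=1$ and $D=D_1$ is invertible.

For a given system, membership in $\Sol(\Sigma)$ is well understood. It has been described by matrix inequalities and subsolutions~\cite{ACMZ,Du15}, by equivalent cost functionals~\cite{HY}, and by uniform convexity of the cost~\cite{SLY}. The last approach now covers random coefficients~\cite{SXY} and jumps~\cite{DWXZ}. There is also a literature on inverse problems, which recovers the weights~\cite{LYH} or the dynamics~\cite{YN} from optimal trajectories, and the coefficients of multiplicative noise from observed moments~\cite{XGHJS}.

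In this paper we ask \emph{whether the solvable set determines the system}, and more generally when $\Sol(\Sigma)\subset\Sol(\bar\Sigma)$. Such an inclusion says that every solvability criterion for $\Sigma$ is also valid for $\bar\Sigma$. No trajectory, feedback gain or optimal value is given: for each choice of weights we know only whether a solution exists. We have found no earlier treatment of either question.

For a time-invariant system we also consider much less information, namely the finite-dimensional cone
\[
\Con_T(\Sigma)=\{W\in\Sym^k\times\Sym^d\times\Sym^d:\ \eqref{ric}\text{ has a solution on }[0,T]\}
\]
of constant solvable weights.

One ambiguity must be removed first. For $m=1$ and scalar $\kappa$, the substitution
\begin{equation}\label{gauge}
(A,B,C,D)\mapsto\bigl(A+\kappa C-\tfrac12\kappa^2I,\ B+\kappa D,\ C-\kappa I,\ D\bigr)
\end{equation}
does not change $L$, $M$ or $N$. We may therefore normalize $\tr C=0$, as is customary for generators of quantum dynamical semigroups~\cite{GKS}. For Du's class of systems the answer is then as follows.

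\begin{theorem}\label{thm:main}
Let $\Sigma=(A,B,C,D)$ and $\bar\Sigma=(\bar A,\bar B,\bar C,\bar D)$ be systems with one Wiener process and $k=d$. Suppose that $D(t)$ is invertible for every $t$ and that $\tr C=\tr\bar C=0$.

{\rm(a)} On a common horizon, $\Sol(\Sigma)\subset\Sol(\bar\Sigma)$ if and only if
\begin{equation}\label{signs}
(\bar A,\bar B,\bar C,\bar D)=(A,\ \theta B,\ \varepsilon\theta C,\ \varepsilon D)\quad\text{a.e.}
\end{equation}
for a constant $\varepsilon=\pm1$ and a measurable $\theta:[0,T]\to[-1,1]$ with $|\theta|=1$ wherever $C\ne0$. The two sets are equal if and only if one can take $|\theta|\equiv1$.

{\rm(b)} If both systems are time-invariant, then $\Con_T(\Sigma)=\Con_{\bar T}(\bar\Sigma)$ if and only if $T=\bar T$ and \eqref{signs} holds with constants $\varepsilon,\theta\in\{-1,1\}$.
\end{theorem}

In (b), a single cone thus determines the horizon and all four normalized matrices, up to the reflections $u\to-u$ and $w\to-w$. Part (a) follows from a comparison theorem for arbitrary systems \eqref{sde}. Part (b) is harder, because constant weights cannot be localized in time. We deduce it from a theorem on single-input systems that needs no controllability or nondegeneracy assumption, and that also settles the generic multi-input case. The proof uses weights whose optimal feedback is strongly destabilizing. These lie exponentially close to the boundary of $\Con_T$, which forces certain algebraic identities between the two systems to hold up to exponentially small errors. A semialgebraic argument then shows that the errors vanish.

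Section~2 states the general results and derives Theorem~\ref{thm:main}. Section~3 proves the comparison theorem, and Section~4 the single-input theorem. Section~5 contains examples.

\section{Main results}

The systems $\Sigma$ and $\bar\Sigma$ always have the same $d$ and $k$, but may have different numbers of Wiener processes. A bar marks the objects attached to $\bar\Sigma$. Norms and adjoints refer to the inner product $\ip XY=\tr X^\top Y$. We use the standard formulation of LQ problems in terms of second moments (see, e.g.,~\cite{Bam}).

\begin{definition}
A \emph{path} of $\Sigma$ on $[t_0,t_1]$ is a bounded measurable function
\[
Z=\begin{pmatrix}X&Y\\Y^\top&U\end{pmatrix}\ge0
\]
with values in $\Sym^{d+k}$, such that $X$ is absolutely continuous and
\[
\dot X=\cA(Z):=L^*X+2M^*Y+N^*U .
\]
Its cost is $J_W(Z)=\int_{t_0}^{t_1}(\ip RU+\ip QX)\,\md t+\ip G{X(t_1)}$. It is a path \emph{from zero} if $X(t_0)=0$. A matrix is \emph{reachable at time $t$} if it equals $X(t)$ for some path from zero on $[0,t]$.
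\end{definition}

By It\^o's formula, the second moments of a solution $(x,u)$ of \eqref{sde} form a path whenever they are bounded. Paths can be concatenated. Given $X(t_0)\ge0$ and bounded functions $\Theta$ and $U_0\ge0$, the rule
\begin{equation}\label{rule}
Y=X\Theta^\top,\qquad U=\Theta X\Theta^\top+U_0
\end{equation}
defines a path. For $U_0=0$ this is the feedback $u=\Theta x$. An \emph{impulse} $v\in\R^k$ at time $t>0$ is the path from zero on $[t-\eta,t]$ with $\Theta=0$ and $U_0=vv^\top/\eta$. As $\eta\to0$, its endpoint tends to $N^*(vv^\top)$ and its running cost tends to $v^\top R(t)v$.

\begin{theorem}\label{thm:comp}
We have $\Sol(\Sigma)\subset\Sol(\bar\Sigma)$ if and only if $N=\bar N$ and, for almost every $t$,
\begin{equation}\label{comp}
\bar L^*X=L^*X,\qquad \bar M(P)^\top X\bar M(P)\le M(P)^\top XM(P)
\end{equation}
for all $P\in\Sym^d$ and all $X$ reachable by $\bar\Sigma$ at time $t$.
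\end{theorem}

Now let the systems be time-invariant. If $R+N(G)>0$, there is a constant $Q$ for which $P\equiv G$ solves \eqref{ric}. The projection of $\Con_T(\Sigma)$ to the variables $(R,G)$ is therefore $\{R+N(G)>0\}$, and so
\begin{equation}\label{NN}
\Con_T(\Sigma)=\Con_{\bar T}(\bar\Sigma)\quad\Longrightarrow\quad N=\bar N.
\end{equation}
For $k=1$, let $V\subset\R^d$ be the smallest subspace that contains $B$ and all $D_i$ and is invariant under $A$ and all $C_i$. Let $\cV(\Sigma)\subset\Sym^d$ be the smallest $L^*$-invariant subspace that contains $N^*1$ and $M^*V$. All reachable matrices lie in $\cV(\Sigma)$; see Lemma~\ref{lem:reach}.

\begin{theorem}\label{thm:single}
Let $\Sigma$ and $\bar\Sigma$ be time-invariant with $k=1$, and suppose that $\Con_T(\Sigma)=\Con_{\bar T}(\bar\Sigma)$ for some $T,\bar T>0$. Then
\begin{equation}\label{ident}
\bar L^*X=L^*X,\qquad \bar M(P)^\top X\bar M(P)=M(P)^\top XM(P)
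\end{equation}
for all $P\in\Sym^d$ and $X\in\cV(\Sigma)+\cV(\bar\Sigma)$, and $\Sol(\Sigma)=\Sol(\bar\Sigma)$ on every horizon. Moreover $T=\bar T$, unless $B$ and all $D_i$ vanish.
\end{theorem}

Before proving these theorems we draw their consequences. The next lemma is the uniform convexity criterion of Sun, Li and Yong~\cite[Section~4]{SLY}, written for paths. Section~3 includes a proof of this version.

\begin{lemma}\label{lem:convex}
We have $W\in\Sol(\Sigma)$ if and only if there is $\delta>0$ such that $J_W(Z)\ge\delta\int_0^T\tr U\,\md t$ for all paths from zero on $[0,T]$.
\end{lemma}

\begin{lemma}\label{lem:alg}
{\rm(i)} If two real multilinear forms satisfy $|\bar g|\le|g|$, then $\bar g=\theta g$ for some $\theta\in[-1,1]$.

{\rm(ii)} For systems with one Wiener process and $\tr C=\tr\bar C=0$, the equality $L=\bar L$ implies $\bar A=A$ and $\bar C=\pm C$.
\end{lemma}

\begin{proof}
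(i) Assume $g\neq0$. The assertion is clear for linear forms. Hence all partial derivatives of $\bar g/g$ vanish where $g\ne0$. Thus $\bar g=\theta g$ on an open set, and therefore everywhere.

(ii) For $\xi\perp x$ we have $x^\top L(\xi\xi^\top)x=(\xi^\top Cx)^2$. So the product of the linear forms $\xi\mapsto\xi^\top(C\pm\bar C)x$ vanishes on $x^\perp$, and each $x\ne0$ is an eigenvector of $C-\bar C$ or of $C+\bar C$. Since $\R^d$ is not a union of two proper algebraic subsets, one of these matrices is scalar. Its trace is zero, so it vanishes. Then $(A-\bar A)^\top P+P(A-\bar A)=0$ for all $P=\xi\xi^\top$, which gives $A=\bar A$.
\end{proof}

For a unit vector $e\in\R^k$, let $\Sigma_e$ be the single-input system $(A,Be,C_i,D_ie)$.

\begin{corollary}\label{cor:multi}
Let $\Sigma$ and $\bar\Sigma$ be time-invariant, with $k$ arbitrary, and let $\Con_T(\Sigma)=\Con_{\bar T}(\bar\Sigma)$.

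{\rm(a)} For every $e$, we have $\Con_T(\Sigma_e)=\Con_{\bar T}(\bar\Sigma_e)$.

{\rm(b)} If $\cV(\Sigma_e)=\Sym^d$ for some $e$, then $T=\bar T$ and $(\bar L,\bar M,\bar N)=(L,\pm M,N)$, so the two Riccati equations are identical. For all $d,k,m$, this hypothesis holds for every $\Sigma$ outside a proper algebraic subset of the space of coefficients.
\end{corollary}

\begin{proof}
(a) It suffices to show that $(r,Q,G)\in\Con_T(\Sigma_e)$ if and only if $(R,Q,G)\in\Con_T(\Sigma)$ for some $R$ with $e^\top Re=r$. A path of $\Sigma_e$ with blocks $X,Y,U$ gives a path of $\Sigma$ with blocks $X,Ye^\top,Uee^\top$, so the ``if'' part follows from Lemma~\ref{lem:convex}. Conversely, put $R_\lambda=ree^\top+\lambda(I-ee^\top)$, and let $P$ range over a small compact neighbourhood of the solution curve for $\Sigma_e$. For large $\lambda$ the matrix $R_\lambda+N(P)$ is positive definite, and its inverse tends uniformly to $ee^\top/(r+e^\top N(P)e)$. By continuous dependence, $(R_\lambda,Q,G)\in\Con_T(\Sigma)$ for large $\lambda$.

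(b) The equality $\cV(\Sigma_e)=\Sym^d$ holds exactly when, for the system $\Sigma_e$, we have $V=\R^d$ and the iterates of $N^*1$ and $M^*\R^d$ under $L^*$ span $\Sym^d$. These are full-rank conditions on matrices that are polynomial in $e$ and the coefficients. If they hold for one $e$, they hold for a dense set of $e$. Theorem~\ref{thm:single} then gives $T=\bar T$, $L=\bar L$, and $|x^\top\bar M(P)e|=|x^\top M(P)e|$ for all $x,P,e$. Now use Lemma~\ref{lem:alg}(i) and \eqref{NN}. Finally, the rank conditions hold when $C_i=0$, $D_i=0$ and $(A,Be)$ is controllable, because every $xx^\top$ is then reachable. So the exceptional algebraic set is proper.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Relation \eqref{signs} gives $(\bar L,\bar M,\bar N)=(L,\theta M,N)$. With Theorem~\ref{thm:comp}, this proves all the ``if'' statements.

For the converses, Theorem~\ref{thm:comp} or \eqref{NN} gives $N=\bar N$, so $|\xi^\top\bar Dv|=|\xi^\top Dv|$ for all $\xi,v$. Hence $\bar D=\varepsilon D$, and the sign is constant by continuity. After multiplying $\bar C$ and $\bar D$ by $\varepsilon$, we may assume $\bar D=D$.

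(a) By means of impulses, every $xx^\top$ is a limit of reachable matrices at each time $t>0$. So \eqref{comp} and Lemma~\ref{lem:alg} give, for almost every $t$,
\[
\bar A=A,\qquad\bar C=\pm C,\qquad\bar M=\theta M\quad\text{with }|\theta|\le1 .
\]
At $P=\xi\xi^\top$ the last equality reads $\xi\xi^\top(\bar B-\theta B)+(\bar C-\theta C)^\top\xi\xi^\top D=0$. Thus every $\xi\neq0$ is an eigenvector of the traceless matrix $(\bar C-\theta C)^\top$. It follows that $\bar C=\theta C$ and $\bar B=\theta B$, and that $|\theta|=1$ where $C\ne0$. The function $\theta$ is uniquely determined and measurable where $(B,C)\ne0$; we set $\theta=1$ elsewhere. If the reverse inclusion holds as well, the same argument with the systems exchanged forces $|\theta|=1$.

(b) Taking $Du$ as the control in both systems, we may assume $D=\bar D=I$. By Corollary~\ref{cor:multi}(a), Theorem~\ref{thm:single} applies to $\Sigma_e$ and $\bar\Sigma_e$ for every $e$. In particular $T=\bar T$. The space $\cV(\Sigma_e)$ contains $ee^\top$ and $L^*(ee^\top)$. The first identity in \eqref{ident} therefore gives $L=\bar L$, so $\bar A=A$ and $\bar C=\pm C$. Changing the sign of $(\bar B,\bar C)$ if necessary, we assume $\bar C=C$.

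Since $M(\xi\xi^\top)e=(\xi^\top Be)\xi+(\xi^\top e)C^\top\xi$, the second identity in \eqref{ident} factors as
\[
\xi^\top(B-\bar B)e\cdot\Bigl[\xi^\top(B+\bar B)e\;\xi^\top X\xi+2\,\xi^\top e\;\xi^\top XC^\top\xi\Bigr]=0 .
\]
For $X=ee^\top$ and for $X=L^*(ee^\top)$ this is a polynomial identity in $(\xi,e)$. If $\bar B=B$ we are done. Otherwise the bracket vanishes identically. The first choice of $X$ gives $B+\bar B=-2C$. The second, with $\xi\perp e$, then gives $(\xi^\top Ce)^3=0$. So $C$ is scalar, hence zero, and $\bar B=-B$. This is \eqref{signs} with $\theta=-1$.
\end{proof}

\begin{remark}
We do not know whether $\Con_T$ determines $\Sol$ for every time-invariant system with several inputs. For pairs of such systems outside Theorem~\ref{thm:main}(b) and Corollary~\ref{cor:multi}(b), we obtain only that $N=\bar N$ and that Theorem~\ref{thm:single} applies to each pair $\Sigma_e,\bar\Sigma_e$.
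\end{remark}

\section{Second moments}

Suppose that $P$ satisfies the differential equation and the constraint in \eqref{ric} on $[t_0,t_1]$. Write $H=R+N(P)$ and $M=M(P)$. Differentiating $\ip PX$ along a path gives
\begin{equation}\label{square}
\int_{t_0}^{t_1}\bigl(\ip RU+\ip QX\bigr)\md t+\ip PX\Big|_{t_0}^{t_1}
=\int_{t_0}^{t_1}\Bigl\langle\begin{pmatrix}MH^{-1}M^\top&M\\M^\top&H\end{pmatrix},Z\Bigr\rangle\md t\ge0.
\end{equation}
Equality holds for the feedback $\Theta=-H^{-1}M^\top$.

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
If $W\in\Sol(\Sigma)$, then $(R-\delta I,Q,G)\in\Sol(\Sigma)$ for small $\delta>0$ by continuous dependence. The inequality follows from \eqref{square} for these weights.

Conversely, assume the inequality. Impulses at $T$ give $R(T)+N(G)\ge\delta I$, so a solution exists on a maximal interval ending at $T$. An impulse at a time $t>0$ of this interval, followed by the optimal feedback, gives $R+N(P)\ge\delta I$ at $t$. It remains to bound $P$.

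The number $\xi^\top P(t)\xi$ is the cost of the optimal pair $(x,u)$ of \eqref{sde} with $x(t)=\xi$. Comparison with the zero control bounds it above by $c|\xi|^2$. Write $x=x^0+x^1$, where $x^0$ is the uncontrolled solution from $\xi$ and $x^1(t)=0$. The moments of $(x^1,u)$, extended by zero to $[0,t]$, form a path from zero. With $\|u\|^2=\E\int_t^T|u|^2$, the usual linear estimates give
\[
\xi^\top P(t)\xi\ge\delta\|u\|^2-c|\xi|\,\|u\|-c|\xi|^2\ge-c'|\xi|^2 ,
\]
with constants independent of $t$. So $P$ and $\dot P$ are bounded, and the solution extends to $[0,T]$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
\emph{Necessity.} Fix constant matrices $P\in\Sym^d$ and $H>0$, and a positive function $\phi\in C^1[0,T]$. Write $M=M(P)$ and $\bar M=\bar M(P)$. Then $\phi P$ solves the Riccati equation of $\Sigma$ for
\[
W=\Bigl(\phi\,(H-N(P)),\ \ \phi\,(MH^{-1}M^\top-L(P))-\dot\phi P,\ \ \phi(T)P\Bigr).
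\]
Hence $W\in\Sol(\bar\Sigma)$. For a path of $\bar\Sigma$ from zero, integration by parts gives $0\le J_W(Z)=\int_0^T\phi F\,\md t$, where
\[
F=\ip{H-N(P)}U+\ip{MH^{-1}M^\top-L(P)}X+\ip P{\bar\cA(Z)}.
\]
Since $\phi$ is arbitrary, $F\ge0$ almost everywhere along every such path.

Let $t\in(0,T)$ be a Lebesgue point of all coefficients of both systems, and let $X$ be reachable by $\bar\Sigma$ at $t$. Continue the corresponding path by \eqref{rule} with constant $\Theta$ and $U_0$. Averaging $F$ over $[t,t+\eta]$ and letting $\eta\to0$, we find $F\ge0$ at time $t$ for this $X$ and all $\Theta,U_0,P,H$.

Large $U_0$ gives $H+\bar N(P)-N(P)\ge0$ for all $H>0$ and all $P$. So $N=\bar N$ at $t$, and everywhere by continuity. Taking $U_0=0$ and $\Theta=-H^{-1}\bar M^\top$ now gives
\[
\ip P{\bar L^*X-L^*X}+\ip{H^{-1}}{M^\top XM-\bar M^\top X\bar M}\ge0 .
\]
Let $H^{-1}\to0$. The first term is linear in $P$, so it must vanish. The second is then nonnegative for every $H>0$, which proves \eqref{comp}.

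\emph{Sufficiency.} Let $W\in\Sol(\Sigma)$. Choose $\delta>0$ so that the equation of $\Sigma$ with weights $(R-\delta I,Q,G)$ has a solution $P$, and put $H=R-\delta I+N(P)$. Along a path of $\bar\Sigma$ from zero, $N=\bar N$ and the first part of \eqref{comp} give
\[
J_W(Z)-\delta\int_0^T\tr U\,\md t=\int_0^T\Bigl(\ip HU+2\ip{\bar M(P)}Y+\ip{H^{-1}}{M(P)^\top XM(P)}\Bigr)\md t.
\]
By the second part of \eqref{comp}, replacing $M$ by $\bar M$ in the last term does not increase the integrand. The result is nonnegative, as in \eqref{square}. Lemma~\ref{lem:convex} gives $W\in\Sol(\bar\Sigma)$.
\end{proof}

\section{High-gain feedback}

Throughout this section the hypotheses of Theorem~\ref{thm:single} hold, and $\Con$ denotes the common cone. Thus $k=1$, the block $Y$ is a vector, $U$ and $R$ are scalars, and $N=\bar N$. Let $Z^\circ$ be the path of \eqref{sde} with $u\equiv1$ and $x(0)=0$.

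\begin{lemma}\label{lem:reach}
Along a path from zero, $X(t)$ has range in $V$ and belongs to $\cV(\Sigma)$. For every $\tau>0$, the matrix $\int_0^\tau Z^\circ\md t$ is positive definite on $V\oplus\R$.
\end{lemma}

\begin{proof}
The compression of $X$ to $V^\perp$ solves a homogeneous linear equation, so it vanishes. Since $Z\ge0$, the range of $X$ and the vector $Y$ lie in $V$. Variation of constants then gives $X\in\cV(\Sigma)$.

Suppose that $\xi^\top x+\beta=0$ almost surely on $[0,\tau]$, where $u\equiv1$. At $t=0$ we get $\beta=0$. The drift and diffusion coefficients of $\xi^\top x$ vanish. Hence $\xi$ is orthogonal to $B$ and all $D_i$, and the vectors $A^\top\xi$ and $C_i^\top\xi$ again annihilate $x$ on $[0,\tau]$. By iteration, $\xi\perp V$.
\end{proof}

By Lemmas~\ref{lem:convex} and~\ref{lem:reach}, $\xi\perp V$ if and only if $(1,-\lambda\xi\xi^\top,0)\in\Con$ for all $\lambda>0$. Hence $V=\bar V$. The same lemmas show that solvability depends only on the restrictions of the system and of the forms $Q,G$ to $V$. The identities \eqref{ident} also involve only these restrictions. The case $V=0$ is trivial, so \emph{from now on we assume $V=\bar V=\R^d$}. Put $h=\min(T,\bar T)/4$.

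\begin{lemma}\label{lem:lower}
There is $c>0$ such that $J_W(Z)\ge-c|W|\tr X(t_0)$ for every $W\in\Con$ and every path of either system on an interval $[t_0,t_1]$ of length at most $2h$.
\end{lemma}

\begin{proof}
By symmetry it suffices to treat $\Sigma$. Shift time so that $t_1=T$; then $t_0\ge T/2$. By \eqref{square}, $J_W(Z)\ge\ip{P(t_0)}{X(t_0)}$, and the zero control gives $P(t_0)\le c|W|I$. The function $\tilde Z(t)=\int_0^tZ^\circ$ is a path from zero, with $\tilde X(t_0)\ge\tilde X(T/2)>0$. Applying \eqref{square} to it on $[0,t_0]$ gives $\ip{P(t_0)}{\tilde X(t_0)}\ge-c|W|$. Together these bounds yield $|P(t_0)|\le c'|W|$.
\end{proof}

For $f\in\R^d$ and $E\in\Sym^d$, define
\begin{gather*}
L_fE=L(E)-M(E)f^\top-fM(E)^\top+N(E)ff^\top,\qquad M_f(E)=M(E)-N(E)f,\\
q_f(Z)=U+2f^\top Y+f^\top Xf .
\end{gather*}
Expanding the right-hand side shows that, for every $Z\in\Sym^{d+1}$,
\begin{equation}\label{closed}
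\ip E{\cA(Z)}=\ip{L_fE}X+2M_f(E)^\top(Y+Xf)+N(E)\,q_f(Z).
\end{equation}
Under the feedback $u=-f^\top x$ we have $q_f(Z)=0$ and $\dot X=L_f^*X$. Let $\rho(f)$ be the largest real part of an eigenvalue of $L_f$. Since $\me^{tL_f^*}$ preserves the positive semidefinite cone for $t\ge0$, the number $\rho(f)$ is an eigenvalue of $L_f^*$ with an eigenvector $X\ge0$. This is the Perron--Frobenius theorem for cones~\cite{SV}.

\begin{lemma}\label{lem:fast}
For all $f$ and all $g\ne0$, the function $t\mapsto\rho(f-tg)$ is unbounded above on $\R$.
\end{lemma}

\begin{proof}
Feedback does not change $V$, so we may take $f=0$. Put $(A_0,b_0)=(A,B)$ and $(A_i,b_i)=(C_i,D_i)$, and let $\hat A_j=A_j+tb_jg^\top$. Suppose that $\rho(-tg)\le s_0$ for all real $t$.

Let $\Phi(\tau)$ be the fundamental matrix of the closed-loop stochastic equation. Both $|\E\Phi|^2$ and $|\E(\Phi\otimes\Phi)|$ are at most $\E|\Phi|^2=\tr(\me^{\tau L_{-tg}}I)$. Hence all eigenvalues of $2\hat A_0$ and of
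\[
\mathcal L=\hat A_0\otimes I+I\otimes\hat A_0+\sum_{i\ge1}\hat A_i\otimes\hat A_i
\]
have real part at most $s_0$.

Let $\psi(z)=g^\top(z-A_0)^{-1}b_0$. If $\psi\not\equiv0$, every large real $z$ is an eigenvalue of $\hat A_0$ for $t=1/\psi(z)$, a contradiction. So $g^\top A_0^nb_0=0$ for all $n$, and $\me^{\tau\hat A_0}$ is affine in $t$. The Dyson expansion gives, for each $\tau>0$,
\[
\sum_{n\ge0}\ \sum_{i_1,\dots,i_n\ge1}\ \int_{\tau_0+\dots+\tau_n=\tau}
\Bigl[\tr\bigl(\me^{\tau_0\hat A_0}\hat A_{i_1}\me^{\tau_1\hat A_0}\cdots\hat A_{i_n}\me^{\tau_n\hat A_0}\bigr)\Bigr]^2
=\tr\me^{\tau\mathcal L}\le d^2\me^{s_0\tau},
\]
where the integrals are over simplices. Each bracket is a polynomial in $t$ whose $L^2$ norm is bounded in $t$. It is therefore independent of $t$, for all $\tau_0,\dots,\tau_n\ge0$. Differentiating in these variables at zero, we see that the trace of every product of the matrices $\hat A_0,\dots,\hat A_m$ is independent of $t$.

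Since $V=\R^d$, some number $g^\top A_{j_1}\cdots A_{j_{r-1}}b_{j_r}$ is nonzero. Choose one of minimal length $r$. The coefficient of $t^2$ in $\tr[(\hat A_{j_1}\cdots\hat A_{j_r})^2]$ is a sum of products of two such numbers, with lengths adding up to $2r$. By minimality, only products with both lengths equal to $r$ remain, and in these the two factors coincide. The coefficient is thus a sum of squares that includes the square of the chosen number. It is positive, a contradiction.
\end{proof}

We use two standard facts from real algebraic geometry~\cite{BCR}. A finite supremum of a semialgebraic function over a semialgebraic family of sets is semialgebraic. A semialgebraic function of $s\to+\infty$ is either eventually zero or asymptotic to $cs^\alpha$ with $c\ne0$. They have the following consequence.

\begin{quote}
(S) If $\varphi(s,y)\ge0$ is semialgebraic on a semialgebraic set and tends to zero exponentially as $s\to+\infty$, uniformly in $y$, then $\varphi(s,y)=0$ for all large $s$ and all $y$.
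\end{quote}

For $P\in\Sym^d$ put
\[
W(P)=\bigl(1-N(P),\ M(P)M(P)^\top-L(P),\ P\bigr),
\]
and define $\bar W(P)$ in the same way. With these weights the constant $P$ solves the respective Riccati equation, so $W(P)$ and $\bar W(P)$ both belong to $\Con$. Moreover
\[
\bar W(P)-W(P)=(0,\Delta(P),0),
\]
where
\[
\Delta(P)=L(P)-\bar L(P)+\bar M(P)\bar M(P)^\top-M(P)M(P)^\top .
\]
Our aim is to show that $\Delta(P)\perp\cV(\Sigma)$. We first study the polynomial maps
\[
\mu_j(G)=M_f\bigl(L_f^{\,j}\Delta(G)\bigr)\in\R^d,\qquad\text{where }f=M(G),\quad j\ge0 .
\]

\begin{proposition}\label{prp:key}
For all integers $p\ge1$ and $j\ge0$ there is $s_{p,j}\ge1$ with the following property. If $s>s_{p,j}$ and
\begin{equation}\label{family}
|G|\le s^p,\qquad X\ge0,\qquad\tr X=1,\qquad L_{M(G)}^*X=sX,
\end{equation}
then $X\mu_j(G)=0$.
\end{proposition}

\begin{proof}
The triples $(s,G,X)$ in \eqref{family} form a semialgebraic set. All estimates below hold uniformly on it for large $s$. The exponent $a$ may change from line to line, but does not depend on $(s,G,X)$. Write $f=M(G)$, $\Delta=\Delta(G)$ and $U=f^\top Xf$. For constant weights $W=(R,Q,P)$ put
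\[
\ell(W)=RU+\ip{Q+sP}X .
\]
The eigenvalue equation gives $\ell(W(G))=0$, and hence $\ell(\bar W(G))=\ip\Delta X$.

Suppose that $\me^{st}Z$ is a path of one of the two systems, where $Z$ has diagonal blocks $X$ and $U$. Follow it on $[-h,0]$, and continue by any path $Z_1$ of the same system on $[0,\tau]$ with $X_1(0)=X$, where $0\le\tau\le h$. Lemma~\ref{lem:lower} gives
\begin{equation}\label{test}
\frac{1-\me^{-sh}}s\,\ell(W)+J_W(Z_1)-\ip PX\ge-c|W|\me^{-sh}
\quad\text{for }W=(R,Q,P)\in\Con.
\end{equation}
For $\Sigma$ such a $Z$ exists, namely the one with $Y=-Xf$.

\emph{Step 1: such a $Z$ also exists for $\bar\Sigma$.} Apply \eqref{test} to $\Sigma$ with $\tau=0$. It shows that the negative part of $\ell(\bar W(P))/|\bar W(P)|$ is exponentially small, uniformly in $P\in\Sym^d$. By (S), for large $s$ and all $P$,
\begin{equation}\label{step1}
0\le\ell(\bar W(P))=U+\ip P\Xi+|X^{1/2}\bar M(P)|^2,\qquad\Xi:=sX-\bar L^*X-N^*U .
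\end{equation}
Scaling $P$ gives $|\ip P\Xi|\le2\sqrt U\,|X^{1/2}\bar M(P)|$. So there is a vector $y$ with $|y|^2\le U$ and $\ip P\Xi=2y^\top X^{1/2}\bar M(P)$ for all $P$. The matrix $\bar Z$ with blocks $X$, $X^{1/2}y$, $U$ is positive semidefinite and satisfies $\bar\cA(\bar Z)=sX$.

\emph{Step 2: $\ip\Delta X=0$.} By \eqref{step1} with $P=G$ we have $\ip\Delta X\ge0$. Apply \eqref{test} to $\bar\Sigma$ with $W=W(G)$, and let $Z_1$ be given by the feedback $u=-\bar M(G)^\top x$. By the equality case of \eqref{square}, $J_{\bar W(G)}(Z_1)=\ip GX$. Hence
\[
\int_0^\tau\ip\Delta{X_1(t)}\,\md t\le s^a\me^{-sh}.
\]
Take $\tau=\me^{-sh/2}$. Then $|X_1(t)-X|\le s^a\tau$ on $[0,\tau]$, so $\ip\Delta X\le s^a\me^{-sh/2}$. By (S), $\ip\Delta X=0$ for large $s$.

\emph{Step 3: first variation.} Apply \eqref{test} to $\Sigma$ with $W=\bar W(G)$. By Step~2 and \eqref{square},
\begin{equation}\label{step3}
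\int_0^\tau\bigl(q_f(Z_1)+\ip\Delta{X_1}\bigr)\md t\ge-s^a\me^{-sh}.
\end{equation}
Set
\[
\Lambda(t)=\int_0^t\me^{rL_f}\Delta\,\md r,\qquad
\mu(t)=M_f(\Lambda(t))=\sum_{i\ge0}\frac{t^{i+1}}{(i+1)!}\,\mu_i(G).
\]
Choose $\eta=\me^{-sh/2}$ and $\tau=\me^{-sh/(4j+12)}$, and let $Z_1$ be given by the feedback $u=-(f+\eta\mu(\tau-t))^\top x$. The function $\ip{\Lambda(\tau-t)}{X_1(t)}$ vanishes at $t=\tau$. It also vanishes at $t=0$, by Step~2 and the eigenvalue equation. Differentiating it with the help of \eqref{closed}, we find that the left side of \eqref{step3} equals
\[
-\eta\int_0^\tau\bigl(2-\eta-\eta N(\Lambda)\bigr)\,\mu^\top X_1(t)\,\mu\ \md t,
\]
where $\Lambda$ and $\mu$ are evaluated at $\tau-t$. For large $s$ the factor in parentheses is at least $1$, and $|X_1(t)-\me^{st}X|\le s^a\eta$ on $[0,\tau]$. Therefore
\[
\int_0^\tau|X^{1/2}\mu(t)|^2\,\md t\le s^a\eta=s^a\tau^{2j+6}.
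\]
By induction on $j$ we may assume $X\mu_i(G)=0$ for $i<j$. Then
\[
X^{1/2}\mu(t)=\frac{t^{j+1}}{(j+1)!}\bigl(X^{1/2}\mu_j(G)+O(s^at)\bigr)\quad\text{on }[0,\tau].
\]
The last two displays give $|X^{1/2}\mu_j(G)|\le s^a\tau$. Applying (S) to $\mu_j(G)^\top X\mu_j(G)$ finishes the proof.
\end{proof}

The eigenvector $X$ may be singular, so a further argument is needed to remove it.

\begin{proposition}\label{prp:mu}
Every $\mu_j$ vanishes identically.
\end{proposition}

\begin{proof}
Fix $j$. Put $E=L_{M(G)}^{\,j}\Delta(G)$ and $\Gamma(G)=E-N(E)G$. Then $\Gamma$ is polynomial and $M(\Gamma(G))=\mu_j(G)$. The function $s(G)=\rho(M(G))$ is continuous and semialgebraic, and
\[
\Omega=\bigcup_{p\ge1}\bigl\{G:\ s(G)>s_{p,j},\ |G|<s(G)^p\bigr\}
\]
is open. Let $\chi(z,G)=\det(z-L_{M(G)})$. For $G\in\Omega$, take an eigenvector $X\ge0$ for $s(G)$. Proposition~\ref{prp:key} gives $X\mu_j(G)=0$. Adding $t\mu_j(G)$ to the feedback vector $f=M(G)$ therefore does not change $L_f^*X$, and
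\begin{equation}\label{persist}
\chi\bigl(s(G),\,G+t\Gamma(G)\bigr)=0\qquad\text{for all }G\in\Omega,\ t\in\R .
\end{equation}

Let $\chi_1,\dots,\chi_n$ be the distinct irreducible factors of $\chi$ in $\R[z,G]$, taken monic in $z$. Let $\chi_*$ be the product of those factors that satisfy
\begin{equation}\label{inv}
\chi_i(z,G+t\Gamma(G))=\chi_i(z,G)\quad\text{identically in }(z,G,t).
\end{equation}
We claim that $\chi_*(s(G),G)=0$ on $\Omega$.

The pairwise resultants of the $\chi_i$ are nonzero polynomials in $G$. So for $G_0$ in a dense subset of $\Omega$, exactly one factor $\chi_i$ vanishes at $(s(G_0),G_0)$. By \eqref{persist} and continuity, both sides of \eqref{inv} vanish at $z=s(G)$ for all $(G,t)$ near $(G_0,0)$. Their resultant in $z$ is thus identically zero. By Gauss's lemma, $\chi_i(z,G)$ is irreducible over the field $\R(G,t)$, so it divides the left side of \eqref{inv}. Both sides are monic of the same degree, so they are equal. This proves the claim at $G_0$, and on all of $\Omega$ by continuity.

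Suppose now that $\mu_j(G)\ne0$ for some $G$, and put $G_t=G+t\Gamma(G)$. By Lemma~\ref{lem:fast}, $s(G_t)$ is unbounded above. Being continuous and semialgebraic, it grows like a positive power of $|t|$ as $t\to+\infty$ or as $t\to-\infty$. In that direction $G_t$ eventually lies in $\Omega$. Then $s(G_t)$ is a root of the fixed monic polynomial $\chi_*(\cdot,G_t)=\chi_*(\cdot,G)$, which is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
\emph{The case $M=\bar M=0$.} Here $\Delta$ is linear. Every path of $\Sigma$ from zero satisfies
\[
0\le J_{\bar W(G)}(Z)=\int_0^T\bigl(U+\ip{\Delta(G)}X\bigr)\md t\quad\text{for all }G .
\]
Hence $L^*-\bar L^*$ annihilates $\int_0^TX\,\md t$. Using an impulse at $T-\tau$ followed by the zero control, we see that it annihilates $\int_0^\tau\me^{tL^*}N^*1\,\md t$ for $0<\tau<T$. These matrices span $\cV(\Sigma)$. The same argument applies to $\bar\Sigma$, and \eqref{ident} follows.

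\emph{The remaining case.} By symmetry assume $M\ne0$. Fix $G$ with $f=M(G)\ne0$, and put $\bar f=\bar M(G)$. For large real $\nu$ consider the linear space
\[
\mathcal Z_\nu=\{Z\in\Sym^{d+1}:\cA(Z)=\nu X\}.
\]
In it $Y$ and $U$ are arbitrary, and $X=(\nu-L^*)^{-1}(2M^*Y+N^*U)$. As $Y$, $U$ and $\nu$ vary, these $X$ span $\cV(\Sigma)$. By Lemma~\ref{lem:reach}, $\mathcal Z_\nu$ contains the positive definite matrix $Z_0=\int_0^\infty\me^{-\nu t}Z^\circ\md t$.

For small real $\sigma$ let $E=(\nu-L_{\sigma f})^{-1}\Delta(\sigma G)$. This is a linear combination of the matrices $L_{\sigma f}^{\,j}\Delta(\sigma G)$, so $M_{\sigma f}(E)=0$ by Proposition~\ref{prp:mu}. Identity \eqref{closed} becomes
\[
\ip{\Delta(\sigma G)}X=N(E)\,q_{\sigma f}(Z)\qquad\text{for }Z\in\mathcal Z_\nu .
\]
The left side is $\sigma\alpha_Z(\sigma)$, where
\[
\alpha_Z(\sigma)=\ip G{L^*X-\bar L^*X}+\sigma\bigl(\bar f^\top X\bar f-f^\top Xf\bigr).
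\]
Eliminating $N(E)$, we obtain an identity between polynomials in $\sigma$:
\begin{equation}\label{poly}
\alpha_Z(\sigma)\,q_{\sigma f}(Z_0)=\alpha_{Z_0}(\sigma)\,q_{\sigma f}(Z).
\end{equation}
Since $Z_0>0$ and $f\neq0$, the quadratic $q_{\sigma f}(Z_0)$ has two nonreal roots. Take the element $Z$ with $U=0$ and $Y=f$. Then $q_{\sigma f}(Z)=2\sigma|f|^2+\sigma^2f^\top Xf$ is nonzero and has only real roots. So the real affine function $\alpha_{Z_0}$ vanishes at a nonreal point, and is zero. By \eqref{poly}, $\alpha_Z=0$ for every $Z\in\mathcal Z_\nu$.

The matrices $G$ with $M(G)\ne0$ are dense, so \eqref{ident} holds on $\cV(\Sigma)$. This space contains the positive definite block $X_0$ of $Z_0$, and hence $\bar M\ne0$. Exchanging the two systems gives \eqref{ident} on $\cV(\bar\Sigma)$.

In both cases, Theorem~\ref{thm:comp} and Lemma~\ref{lem:reach} now give $\Sol(\Sigma)=\Sol(\bar\Sigma)$ on every horizon.

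\emph{The horizon.} We now have $\Con_T(\Sigma)=\Con_{\bar T}(\Sigma)$. Let $\gamma(T)\in(0,\infty)$ be the least constant such that $\int_0^T\tr X\le\gamma(T)\int_0^TU$ for all paths from zero. By Lemma~\ref{lem:convex}, $(r,-I,0)\in\Con_T(\Sigma)$ exactly when $r>\gamma(T)$. Thus $\gamma(T)=\gamma(\bar T)=:\gamma$.

Suppose that $T<\bar T$. Given a path from zero on $[0,T]$, put $\beta(t)=\int_0^t(\gamma U-\tr X)$. Switch off the control at time $t$ and use the inequality on $[0,\bar T]$. This gives $\beta(t)\ge c\tr X(t)$, where $c>0$ is the least eigenvalue of $\int_0^{\bar T-T}\me^{rL}I\,\md r$. Hence $\dot\beta\ge-\beta/c$, and
\[
\beta(T)\ge\me^{-T/c}\beta(t)\ge c\,\me^{-T/c}\tr X(t)\qquad\text{for }0\le t\le T .
\]
Averaging in $t$ yields $\gamma\int_0^TU\ge(1+c\,\me^{-T/c}/T)\int_0^T\tr X$. This contradicts the minimality of $\gamma(T)$. The case $\bar T<T$ is symmetric.
\end{proof}

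\section{Examples}

The first two examples apply the results to systems from~\cite{Du13}. The others mark their limits.

\begin{example}
The scalar system $\md x=(ax+bu)\,\md t+(cx+u)\,\md w$ of~\cite[Example~4.2]{Du13} has the normal form $(a+c^2/2,\,b+c,\,0,\,1)$ under \eqref{gauge}. For two such systems, $\Sol(\Sigma)\subset\Sol(\bar\Sigma)$ if and only if
\[
2\bar a+\bar c^2=2a+c^2\quad\text{and}\quad|\bar b+\bar c|\le|b+c| .
\]
In particular, changing $a$ in either direction makes some solvable weights unsolvable. The cone $\Con_T\subset\R^3$ determines exactly the three numbers $2a+c^2$, $|b+c|$ and $T$.
\end{example}

\begin{example}
In~\cite[Example~4.1]{Du13} we have $D=I$ and $C=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$. By Theorems~\ref{thm:main}(a) and~\ref{thm:comp}, no system with one Wiener process has a strictly larger or a strictly smaller solvable set. A second Wiener process changes this. For $|\theta|<1$, the system
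\[
\md x=(Ax+\theta Bu)\,\md t+(Cx+\theta u)\,\md w^1+\sqrt{1-\theta^2}\,u\,\md w^2
\]
has the operators $(L,\theta M,N)$. Its solvable set is strictly larger, by Theorem~\ref{thm:comp}.
\end{example}

\begin{example}
Let $d=m=2$ and $k=1$. Compare $\md x=u\,\md w$ with $\md x=Sx\,\md t+u\,\md w$, where $w=(w^1,w^2)^\top$ and $S\neq0$ is skew-symmetric. For both systems $M=0$ and $N(P)=\tr P$, and all reachable matrices are multiples of $I$. The solvable sets coincide although $L\ne\bar L$. So the restrictions on $X$ in \eqref{comp} and \eqref{ident} cannot be dropped, even when $V=\R^d$.
\end{example}

\begin{example}
Constant weights do not detect inclusion. Let $\Sigma$ and $\bar\Sigma$ be the scalar systems $\dot x=u$ and $\dot x=-x+u$. The substitution $P\mapsto P+R$ shows that $(R,Q,G)\in\Con_T(\bar\Sigma)$ if and only if $(R,Q+R,G+R)\in\Con_T(\Sigma)$. Solvable weights have $R>0$, so $\Con_T(\Sigma)\subset\Con_T(\bar\Sigma)$ by monotonicity. But $L\neq\bar L$, and Theorem~\ref{thm:comp} gives $\Sol(\Sigma)\not\subset\Sol(\bar\Sigma)$.

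Nor can the state weight be omitted from Theorem~\ref{thm:single}. For $\dot x=ax+bu$, the constant triple $(R,0,G)$ is solvable exactly when $R>0$ and $R+Gb^2\int_0^T\me^{2at}\md t>0$. This determines only one function of $(a,b,T)$.
\end{example}

\end{document}
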